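\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\DeclareMathOperator{\Law}{Law}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}

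\title{Exact State, Parameter and Trajectory Estimation from\\ Observed Signal Increments in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback particle filters represent a posterior distribution as the conditional law of an unweighted McKean--Vlasov process. N\"usken, Reich and Rozdeba derived such a process for finite-dimensional signals with correlated model and measurement errors, assuming that the process and its gain exist. We prove existence, pathwise uniqueness and exactness for a filter of the same form, for semilinear signals in a Hilbert space with a Gaussian parameter in a Banach space. The filter is exact for the joint posterior of the parameter and the entire past trajectory. Its gain depends on the history of the particle and is given by a closed formula, so no Poisson equation has to be solved. The signal noise may be degenerate, and the drift and the observation map may be unbounded. Two examples show that a locally Lipschitz gain depending only on the current state need not exist, and that invertibility of the observation error covariance cannot be dropped.
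\end{abstract}

\section{Introduction}

This paper concerns the continuous-time estimation of the states and parameters of a stochastic system from partial and noisy observations of its increments. Such observations contain the noise that drives the system, so model and measurement errors are correlated. N\"usken, Reich and Rozdeba \cite{NRR} adapted the feedback particle filter \cite{CX,YMM} to this situation. Their main result \cite[Lemma 3]{NRR} states that, for a finite-dimensional signal, the conditional law of a certain McKean--Vlasov process solves the Kushner--Stratonovich equation. It presupposes that the process exists, along with a differentiable gain solving an associated divergence equation. Temporally correlated errors and a rigorous analysis of nonparametric drift estimation are named there as future work.

The rigorous theory has remained partial. For uncorrelated errors in finite dimensions, the Poisson equation for the gain has been solved by means of Poincar\'e inequalities, for static signals with bounded observation maps in \cite{LMMR} and for log-concave posteriors in \cite{PRS}. Exact McKean--Vlasov representations are derived for correlated errors in \cite{CNNR,ES}, and for infinite-dimensional signals in \cite{Ertel}. These three papers prove well-posedness for the ensemble Kalman--Bucy approximation, which is in general exact only for linear Gaussian models. The exactness statement \cite[Proposition 2.1]{CNNR} assumes a unique solution with a $C^1$ density. Moreover, all of these representations concern the current state. For past states, the ensemble Kalman smoother \cite{EvL} is approximate, while the exact smoothing diffusions of \cite{ABDP,KM} involve a backward pass from a fixed final time.

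In this paper, we replace the conditional statement of \cite{NRR} by a theorem whose hypotheses concern only the model, and we extend it in two directions. The state and the parameter may be infinite-dimensional, and a single forward equation reproduces the posterior of the whole trajectory at every time (Theorem~\ref{thm:main}). We are not aware of an earlier well-posedness theorem for an exact nonlinear feedback particle filter with either property. The current state obeys the equation of \cite{NRR}, with the same correlated innovation, except that the gain may depend on the past of the particle and on one auxiliary scalar.

The construction combines several known ideas. The gain is a flux divided by a density, as in \cite{Moser,CX}. The flux comes from the Gaussian rotation of Maurey and Pisier \cite{Pisier}, localised by a reference density in the manner of Bogovski\u{\i} \cite{Bogovskii}. Existence rests on the superposition principle \cite{Trevisan}, applied to the joint law of particle and data; see \cite{KO,LSZ} for closely related arguments. Uniqueness follows the method of \cite{CDL}, using the Gaussian Lusin--Lipschitz inequality of \cite{ABT}. The new ingredient is the auxiliary scalar. It cuts the posterior into slices on which the flux can be estimated, and Hardy's inequality controls the motion across the slices. This takes the place of a Poincar\'e inequality for the posterior.

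The theorem covers nonparametric drift estimation, additional coloured Gaussian errors, stochastic heat equations and Lorenz-type systems. We also exhibit a smooth planar model to which it applies, although the gain equation of \cite{NRR} has no locally Lipschitz solution.

\section{Mathematical problem formulation}\label{sec:problem}

Let $\XX$ be a separable Hilbert space, and let the parameter $a$ have a centred Gaussian prior on a separable Banach space $\mathbb{A}$. On a fixed interval $[0,T]$, the signal is the mild solution of
\begin{equation}\label{eq:signal}
\dd X_t=\big(\mathcal{A}X_t+f(t,X_t,a)\big)\dd t+G\,\dd W_t,\qquad X_0=x_0+Ja .
\end{equation}
Here $\mathcal{A}$ generates a strongly continuous semigroup $S(t)$, the operators $G$ and $J$ are bounded, and $W$ is a cylindrical Brownian motion. Any of $\mathcal A$, $G$ and $J$ may vanish. We write $Q=GG^*$. The data take values in $\R^{N_y}$ and satisfy
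\begin{equation}\label{eq:obs}
\dd Y_t=h(t,X_t,a)\,\dd t+HG\,\dd W_t+R^{1/2}\dd V_t,\qquad Y_0=0,
\end{equation}
where $H:\XX\to\R^{N_y}$ is bounded, $V$ is a standard Brownian motion, and $a,W,V$ are independent. If $H\mathcal{A}$ is bounded, then $h=H\mathcal{A}x+Hf$ gives the observed increments $\dd Y_t=H\,\dd X_t+R^{1/2}\dd V_t$. The completed filtration of $Y$ is denoted by $(\cY_t)$, and $\mu[\phi]$ stands for $\int\phi\,\dd\mu$.

As in \cite{NRR}, the matrix $C=HQH^*+R$ is assumed to be invertible. After multiplying \eqref{eq:obs} by $C^{-1/2}$, we may and do take $C=I$. We set $\hat f=f-QH^*h$.

\begin{Assumption}\label{ass:model}
There are constants $c,\epsilon>0$ with the following properties.
\begin{enumerate}
\item[(i)] $\|S(t)\|\le e^{ct}$ and $\int_0^Tt^{-\epsilon}\|S(t)G\|_{\rm HS}^2\,\dd t<\infty$.
\item[(ii)] The map $F=(f,h)$ is continuous, and twice Fr\'echet differentiable in $(x,a)$. Its second derivative is Lipschitz on bounded sets, uniformly in $t$, and
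\[
|F|+\|DF\|+\|D^2F\|\le c\,e^{c|a|}(1+|x|)^c .
\]
\item[(iii)] For all $t,a$ and all $x,w\in\XX$,
\[
\langle f(t,x+w,a),x\rangle\le c(1+|a|+|w|)|x|^2+c\,e^{c(|a|+|w|)},
\]
and the same holds for $\hat f$.
\end{enumerate}
\end{Assumption}

Condition (i) is automatic in finite dimensions. In general, it makes the stochastic convolutions below continuous \cite[Chapter 5]{DZ}.

\begin{Example}
Condition (iii) holds whenever $|F|\le c(1+|a|)(1+|x|)$. Assumption~\ref{ass:model} therefore covers the following models with observed increments.
\begin{itemize}
\item The Ornstein--Uhlenbeck drift $f(x,a)=ax$ with a Gaussian prior on $a$.
\item The nonparametric drift $f(x,a)=a(x)$, with any Gaussian prior on the periodic $C^3$ functions.
\item Coloured errors, $f=f_0(x)+a^1(t)$ and $h=Hf+a^2(t)$ in finite dimensions, where $f_0$ has bounded derivatives of orders one to three and $(a^1,a^2)$ is any continuous Gaussian process.
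\item The heat equation on the circle with space-time white noise, observed through smooth local averages, with any $f$ that satisfies (ii) and the growth bound above.
\end{itemize}
A prior mean can be absorbed into $f$, $h$ and $x_0$. Superlinear drifts are also allowed. If $H$, $Q$ and $R$ are multiples of the identity in finite dimensions, then $\hat f$ is a nonnegative multiple of $f$. Condition (iii) then holds for $f=ax-x^3$, and for the Lorenz--63 and Lorenz--96 drifts, whose quadratic parts conserve energy.
\end{Example}

For later comparison, let $\XX=\R^{N_x}$ and $\mathcal A=0$, with known parameters. The It\^o form of the filter in \cite[Lemma 3]{NRR} is then
\begin{subequations}\label{eq:NRR}
\begin{align}
\dd\wt X_t&=f(\wt X_t)\,\dd t+G\,\dd\wt W_t+(QH^*+K_t)\,\dd I_t+\sum_jDK_t^j[K_t^j]\,\dd t,\label{eq:NRRa}\\
\dd I_t&=\dd Y_t-\big(h(\wt X_t)\,\dd t+HG\,\dd\wt W_t+R^{1/2}\dd U_t\big),\\
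\nabla\cdot(\wt\pi_tK_t^j)&=-\wt\pi_t\,(h^j-\wt\pi_t[h^j]).\label{eq:NRRgain}
\end{align}
\end{subequations}
Here $\wt W$ and $U$ are independent Brownian motions, $K^j_t$ is the $j$th column of $K_t$, and $\wt\pi_t$ is the conditional law of $\wt X_t$. The index $j$ always runs from $1$ to $N_y$.

Section~\ref{sec:PE} treats a static Gaussian unknown and contains the analytical work. In Section~\ref{sec:SPE}, we apply it to the pair formed by $a$ and the unobserved part of the model error, which yields the main theorem. Section~\ref{sec:examples} presents the two counterexamples.

\section{Parameter estimation under a Gaussian prior}\label{sec:PE}

Let $\gamma$ be a centred Gaussian measure on a separable Banach space $\BB$. An unknown $\xi\sim\gamma$ is observed through a process $Y$ with drift $h_t(\xi)$ and standard Brownian noise, where $h_t$ may also depend on $Y_{[0,t]}$. In this section we work under the reference measure $\PP$, for which $Y$ is a standard Brownian motion. A \emph{random field} is a $(\cY_t)$-progressively measurable function of time, $Y$ and a space variable. The likelihood and the posterior are
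\begin{equation}\label{eq:posterior}
l_t(\xi)=\exp\Big(\int_0^th_s(\xi)\cdot\dd Y_s-\frac12\int_0^t|h_s(\xi)|^2\dd s\Big),\qquad \Pi_t=\frac{l_t\,\gamma}{\gamma[l_t]}.
\end{equation}

\begin{Assumption}\label{ass:static}
There are seminorms $\|\cdot\|_t$, nondecreasing in $t$, such that $\|\cdot\|_T$ is the norm of $\BB$. The random field $h_t(\xi)$ is twice continuously Fr\'echet differentiable in $\xi$. For a constant $c\ge1$ and a continuous $(\cY_t)$-adapted process $c_t$,
\[
|h_t(\xi)|\le c_te^{c\|\xi\|_t},\qquad
\|Dh_t(\xi)\|+\|D^2h_t(\xi)\|\le c_t\exp\Big(c\|\xi\|_t+c_t\int_0^te^{c\|\xi\|_s}\dd s\Big).
\]
\end{Assumption}

We write $\cH$ for the Cameron--Martin space of $\gamma$, $\nabla$ for the gradient along $\cH$, and $\DD^{k,q}$ for the Gaussian Sobolev spaces of Hilbert space valued functions \cite[Chapter 5]{Bogachev}. Tensors carry the Hilbert--Schmidt norm. We fix coordinates $\ell_1,\ell_2,\ldots\in\BB^*$ that are orthonormal in $L^2(\gamma)$ and separate the points of the support of $\gamma$. They restrict to a complete system of orthonormal coordinates on $\cH$.

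\subsection{An auxiliary state variable}

Let $\eta:\R\to[0,1]$ be smooth, equal to one on $[-2,2]$ and zero outside $[-3,3]$. Choose $\delta,\sigma>0$ with $e^{16c\delta}=10/9$ and $\sigma\gamma[\|\cdot\|_T]\le\delta$. Define the deterministic functions
\begin{equation}\label{eq:gauge}
N_t(\xi)=\int\|\xi+\sigma\zeta\|_t\,\gamma(\dd\zeta),\quad
\psi_t=e^{4cN_t},\quad \Psi_t=\int_0^t\psi_s\,\dd s,\quad
\chi_t=\frac{\eta(N_t/\delta)}{\gamma[\eta(N_t/\delta)]}.
\end{equation}
Jensen's inequality and the triangle inequality give $\|\xi\|_t\le N_t(\xi)\le\|\xi\|_t+\delta$. The denominator of $\chi_t$ is therefore at least $\gamma(\|\xi\|_T\le\delta)>0$. Up to a constant factor, $N_t$ is the image of $\|\cdot\|_t$ under the Ornstein--Uhlenbeck semigroup at a fixed positive time, which maps $L^q$ boundedly into $\DD^{2,q}$. Together with Fernique's theorem, this shows that all four functions in \eqref{eq:gauge} are bounded in every $\DD^{2,q}$, uniformly in $t$.

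If $N_t(\xi')\le3\delta$, then $N_s(\xi\cos\theta+\xi'\sin\theta)\le N_s(\xi)+4\delta$ for $s\le t$. Hence
\begin{equation}\label{eq:rot}
\tfrac9{10}\,\Psi_t(\xi\cos\theta+\xi'\sin\theta)\le\Psi_t(\xi)\qquad\text{whenever }N_t(\xi')\le3\delta .
\end{equation}

We append to $\xi$ a scalar with dynamics $\dd r_t=\psi_t(\xi)\,\dd t$. Its initial value is independent of $\xi$ and logistic, with distribution function $\Lambda(r)=1/(1+e^{-r})$ and density $\lambda=\Lambda(1-\Lambda)$. The posterior $\mu_t$ of $z=(r,\xi)$ has $\xi$-marginal $\Pi_t$, and its density with respect to $\dd r\otimes\gamma$ is
\begin{equation}\label{eq:p}
p_t(r,\xi)=\lambda\big(r-\Psi_t(\xi)\big)\,l_t(\xi)/\gamma[l_t].
\end{equation}
For fixed $r$, the first factor behaves like $e^{-\Psi_t}$. It will dominate all powers of $l_t$ and $1/l_t$.

\subsection{Feedback particle filter}

Let $\cK=\R\oplus\cH$ be the Cameron--Martin space of $\hat\gamma={\rm N}(0,1)\otimes\gamma$, and put $e_0=(1,0)$. A \emph{gain} consists of $\cK$-valued random fields $\bK_t^j=(\kappa_t^j,k_t^j)$ on $\R\times\BB$ whose products with each cutoff $\eta(r/n)\eta(N_T/n)$ lie in $\DD^{1,2}(\hat\gamma)$, for almost every $(t,Y)$. Differentiation along $\bK^j_t$ is denoted by
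\[
\sD_j=\kappa_t^j\,\partial_r+\langle k_t^j,\nabla\,\cdot\,\rangle_{\cH}.
\]

Consider a filtered probability space carrying a standard Brownian motion $(Y,B)$ in $\R^{2N_y}$ and an initial value $z_0\sim\lambda\otimes\gamma$. The filter equation is
\begin{equation}\label{eq:fpf}
\dd z_t=e_0\psi_t\,\dd t+\bK_t\,\dd I_t+\sum_j\sD_j\bK_t^j\,\dd t,\qquad
\dd I_t=\dd Y_t-h_t\,\dd t-\dd B_t,
\end{equation}
with all coefficients evaluated at $z_t=(r_t,\xi_t)$ and all integrals taken in $\cK$. Since $\langle I^i,I^j\rangle_t=2t\delta_{ij}$, the sum is the Stratonovich correction in the convention of \cite{NRR}. We abbreviate the total drift by $b_t=e_0\psi_t-\bK_th_t+\sum_j\sD_j\bK_t^j$. With $\wt\mu_t=\Law(z_t\,|\,\cY_T)$, the gain equation reads
\begin{equation}\label{eq:gain}
\wt\mu_t[\sD_j\phi]=\wt\mu_t\big[\phi\,(h_t^j-\wt\mu_t[h_t^j])\big].
\end{equation}
A \emph{test function} is a $C_c^\infty$ function of $r$ and finitely many of the $\ell_k$.

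\begin{Definition}\label{def:sol}
A \emph{solution} is a continuous adapted process $z$, together with a gain, that satisfies \eqref{eq:fpf} and the following conditions. The measure $\wt\mu_t$ has a density $\wt p_t$ with respect to $\dd r\otimes\gamma$. Almost surely, for all $n$,
\begin{equation}\label{eq:adm}
\int_0^T\wt\mu_t\Big[\psi_t+\one_{|r|\le n}\sum_j\big(|\bK^j_t|^2+|\sD_j\bK_t^j|\big)\Big]\dd t<\infty .
\end{equation}
For every test function $\phi$, equation \eqref{eq:gain} holds for almost every $(t,Y)$, both for $\phi$ and for $\sD_j\phi$ in place of $\phi$.
\end{Definition}

Both instances of the gain equation are also used in the proof of \cite[Lemma 3]{NRR}. We now specify a gain. For $u\in L^2(\gamma)$, let
\begin{equation}\label{eq:R}
\sR_tu(x)=\int_0^{\pi/2}\!\!\int_\BB\zeta\;u(x\cos\theta+\zeta\sin\theta)\,\chi_t(x\sin\theta-\zeta\cos\theta)\,\gamma(\dd\zeta)\,\dd\theta .
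\end{equation}
Given a positive probability density $p$ on $\R\times\BB$, let $g$ be $h_t$ minus its mean under $p$, and set
\begin{subequations}\label{eq:formula}
\begin{gather}
\bar p(r)=\gamma[p(r,\cdot)],\qquad m(r)=\int_r^\infty\gamma[p(r',\cdot)\,g]\,\dd r',\\
\kappa^j=\frac{m^j}{\bar p},\qquad u^j=p\,g^j+\partial_r(p\,\kappa^j),\qquad k^j=\frac{\sR_tu^j}{p}.
\end{gather}
\end{subequations}
Thus $\kappa$ is the gain of the one-dimensional $r$-marginal, and $u$ is the source term that remains on the slice of fixed $r$. The operator $\sR_t$ acts on each slice separately.

\begin{Theorem}[Feedback particle filter]\label{thm:static}
Let Assumption~\ref{ass:static} hold.
\begin{enumerate}
\item[(a)] Every solution, whatever its gain, satisfies $\wt\mu_t=\mu_t$ almost surely for each $t$. In particular, $\Law(\xi_t\,|\,\cY_T)=\Pi_t$.
\item[(b)] There is exactly one solution whose gain is given by \eqref{eq:formula} with $p=\wt p_t$. It is a nonanticipating function of $(z_0,Y,B)$.
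\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of part (a)]
Apply It\^o's formula to a test function and condition on $\cY_T$, after localising \eqref{eq:adm} by $(\cY_t)$-stopping times. The $\dd B$-integral drops out, and
\begin{equation}\label{eq:FP}
\dd\wt\mu_t[\phi]=\wt\mu_t\Big[\psi_t\partial_r\phi+\sum_j(\sD_j\sD_j\phi-h_t^j\sD_j\phi)\Big]\dd t+\sum_j\wt\mu_t[\sD_j\phi]\,\dd Y_t^j .
\end{equation}
Equation \eqref{eq:gain} for $\sD_j\phi$ gives $\wt\mu_t[\sD_j\sD_j\phi-h_t^j\sD_j\phi]=-\wt\mu_t[h_t^j]\,\wt\mu_t[\sD_j\phi]$. By \eqref{eq:gain} for $\phi$, equation \eqref{eq:FP} is then equivalent to
\begin{equation}\label{eq:KS}
\dd\wt\mu_t[\phi]=\wt\mu_t[\psi_t\partial_r\phi]\,\dd t+\wt\mu_t\big[\phi\,(h_t-\wt\mu_t[h_t])\big]\cdot\big(\dd Y_t-\wt\mu_t[h_t]\,\dd t\big).
\end{equation}

Since $|h_t|^2\le c_t^2\psi_t$, dominated convergence and a monotone class argument extend \eqref{eq:KS} to $\phi=e^{i\omega r}\vartheta(\xi)$, with $\omega\in\R$ and $\vartheta$ bounded and Borel. Let $L_t$ be the stochastic exponential of $\int\wt\mu_t[h_t]\cdot\dd Y_t$, and define $s_t^\omega\in L^1(\gamma)$ by $\gamma[s_t^\omega\vartheta]=L_t\,\wt\mu_t[e^{i\omega r}\vartheta]$. The product rule gives the linear equation
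\begin{equation}\label{eq:lin}
\dd\gamma[s_t^\omega\vartheta]=i\omega\,\gamma[s_t^\omega\psi_t\vartheta]\,\dd t+\gamma[s_t^\omega h_t\vartheta]\cdot\dd Y_t .
\end{equation}

Restrict attention to a ball $O\subset\BB$ and to times before $c_t$ reaches a given level. There $\psi_t$ and $|h_t|$ are bounded by a constant $M$. For Borel sets $A\subset O$, equation \eqref{eq:lin} and Gronwall's lemma yield $\E\big(\gamma[s_t^0\one_A]^2\big)\le e^{M^2T}\gamma(A)^2$. Divide by $\gamma(A)$, sum over a finite partition of $O$, and refine the partition. Martingale convergence gives $\E\|s_t^0\|^2_{L^2(O,\gamma)}\le e^{M^2T}$. The same bound holds for $s^\omega_t$, because $|s_t^\omega|\le s_t^0$.

With $\hat\lambda$ the characteristic function of $\lambda$, the process $\hat\lambda(\omega)e^{i\omega\Psi_t}l_t$ is another square-integrable solution of \eqref{eq:lin} on $O$, with the same initial value. Let $d_t$ be the difference of the two. Summing over an orthonormal basis of bounded functions in $L^2(O,\gamma)$, we obtain
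\[
\E\|d_t\|^2\le2M^2(1+\omega^2T)\int_0^t\E\|d_s\|^2\,\dd s,
\]
so $d_t=0$. As $\omega$, $O$ and the level are arbitrary, $L_t\wt\mu_t=\gamma[l_t]\mu_t$. Both $\wt\mu_t$ and $\mu_t$ have mass one, so they coincide.
\end{proof}

\subsection{Estimates for the gain}

From now on, $\bK$ denotes the gain \eqref{eq:formula} computed from the density \eqref{eq:p}. We first localise. Once $c_t$ has been stopped at a finite level, $\gamma[l_t]$ and $\gamma[l_t\psi_T]$ are positive martingales of a Brownian filtration, and have continuous versions. Let $\tau_n\le T$ be the first time at which $c_t$, $\gamma[l_t\psi_T]$ or $1/\gamma[l_t]$ reaches $n$. Almost surely, $\tau_n=T$ for large $n$. Replacing $h_t$ by $\one_{t\le\tau_n}h_t$ changes neither $\mu_t$ nor $\bK_t$ before $\tau_n$. In Lemmas~\ref{lem:R}--\ref{lem:unique} we therefore assume that
\begin{equation}\label{eq:bounded}
c_t,\quad\gamma[l_t\psi_T]\quad\text{and}\quad1/\gamma[l_t]\quad\text{are bounded by a constant.}
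\end{equation}
Then $\Pi_t[\psi_T+|h_t|^2]$ is bounded as well.

We say that a Hilbert space valued random field $F_t(r,\xi)$ belongs to $\cS_\beta$ if, for all $\beta'>\beta$ and all $2\le q<\infty$,
\[
r\mapsto e^{-\beta'\Psi}F(r,\cdot)\quad\text{is a $C^\infty$ map from $\R$ to }L^q(\dd t\otimes\PP;\DD^{2,q}).
\]
By H\"older's inequality, $\cS_\beta\cdot\cS_{\beta''}\subset\cS_{\beta+\beta''}$. Write $|F|_2=|F|+|\nabla F|+|\nabla^2F|$. Since $|\Psi|_2$ has all moments, membership of $\cS_\beta$ can be checked by bounding all moments of $e^{-\beta'\Psi}|\partial_r^iF|_2$ for $i\ge0$, locally uniformly in $r$. Derivatives are computed after multiplication by $\eta(N_T/n)$, and these bounds allow the cutoff to be removed.

\begin{Lemma}[Divergence equation on a slice]\label{lem:R}
The operator $\sR_t$ is bounded from $L^2(\gamma)$ to $L^2(\gamma;\cH)$, and $\sR$ maps $\cS_{-1}$ into $\cS_{-9/10}$. If $\gamma[u]=0$, then
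\begin{equation}\label{eq:div}
\gamma[\langle\nabla\phi,\sR_tu\rangle_\cH]=\gamma[\phi u]\qquad\text{for all }\phi\in\DD^{1,2}.
\end{equation}
\end{Lemma}

\begin{proof}
For fixed $\theta$, put $\xi=x\cos\theta+\zeta\sin\theta$ and $\xi'=x\sin\theta-\zeta\cos\theta$. The map $(x,\zeta)\mapsto(\xi,\xi')$ is its own inverse and preserves $\gamma\otimes\gamma$.

Bessel's inequality bounds the Hilbert--Schmidt norm of $\int\zeta\otimes F(\zeta)\,\gamma(\dd\zeta)$ by $\|F\|_{L^2(\gamma)}$. This proves the first assertion, since $\chi_t$ is bounded. After differentiating \eqref{eq:R} in $x$, it also gives
\[
|\sR_tu|_2(x)\le c'\int_0^{\pi/2}\Big(\int|u|_2(\xi)^2\,|\chi_t|_2(\xi')^2\,\gamma(\dd\zeta)\Big)^{1/2}\dd\theta
\]
with a numerical constant $c'$. The differentiation is justified by approximating $u$ and $\chi_t$ in $\DD^{2,q}$ by smooth cylindrical functions. The integrand vanishes unless $N_t(\xi')\le3\delta$, in which case $\frac9{10}\Psi_t(x)\le\Psi_t(\xi)$ by \eqref{eq:rot}. For $\beta\ge0$ and $q\ge2$, Jensen's inequality and the independence of $\xi$ and $\xi'$ now yield
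\[
\big\|e^{\frac9{10}\beta\Psi_t}|\sR_tu|_2\big\|_{L^q(\gamma)}\le\frac{\pi c'}2\,\big\|e^{\beta\Psi_t}|u|_2\big\|_{L^q(\gamma)}\,\big\||\chi_t|_2\big\|_{L^q(\gamma)} .
\]
As $\sR_t$ commutes with $\partial_r$, the second assertion follows.

Finally, let $\phi$ be smooth, cylindrical and bounded with bounded derivatives, and let $\xi,\xi'$ be independent with law $\gamma$. We have $x=\xi\cos\theta+\xi'\sin\theta$ and $\partial_\theta x=-\zeta$. Using $\gamma[u]=0$ and $\gamma[\chi_t]=1$, we find
\[
\gamma[\phi u]=\E\big[(\phi(\xi)-\phi(\xi'))\,u(\xi)\chi_t(\xi')\big]
=\int_0^{\pi/2}\E\big[D\phi(x)[\zeta]\,u(\xi)\chi_t(\xi')\big]\dd\theta .
\]
In the variables $(x,\zeta)$, this is \eqref{eq:div}. The general case follows by density.
\end{proof}

\begin{Lemma}[Regularity of the gain]\label{lem:K}
We have $h\in\cS_0$, $p\in\cS_{-1}$ and $\bK^j\in\cS_{1/10}$. The measure $\mu_t$ satisfies \eqref{eq:gain} for every $\phi\in\cS_{1/10}$ that vanishes for large $|r|$. For all $n$,
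\begin{equation}\label{eq:energy}
\E\int_0^T\mu_t\Big[\one_{|r|\le n}(1+\|\xi\|_T)^n\Big(|b_t|^2+|\bK_t|^4+\sum_j|\sD_j\bK^j_t|^2\Big)\Big]\dd t<\infty .
\end{equation}
\end{Lemma}

\begin{proof}
Below, $\epsilon>0$ is arbitrary, and $M$ denotes constants that may depend on $\epsilon$ and $q$. Since $e^{2c\|\xi\|_s}\le\psi_s(\xi)^{1/2}$, we have
\begin{equation}\label{eq:small}
\int_0^te^{2c\|\xi\|_s}\,\dd s\le\epsilon\Psi_t(\xi)+M .
\end{equation}
A bounded bilinear form $A$ on $\BB$ has squared Hilbert--Schmidt norm $\iint|A(\zeta,\zeta')|^2\gamma(\dd\zeta)\gamma(\dd\zeta')$ on $\cH$. The Fr\'echet bounds of Assumption~\ref{ass:static} therefore give $|h_s|_2\le M\psi_te^{\epsilon\Psi_t}$ for $s\le t$, so that $h\in\cS_0$. The gradient commutes with the stochastic integral in \eqref{eq:posterior}, and the Burkholder--Davis--Gundy inequality, applied for fixed $\xi$, gives $\log l\in\cS_0$.

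For real $q$, the process $l_t^q$ equals a stochastic exponential times $\exp\big(\frac{q^2-q}2\int_0^t|h_s|^2\dd s\big)$. By \eqref{eq:small}, $\E[l_t(\xi)^q]\le Me^{\epsilon\Psi_t(\xi)}$. The chain rule now shows that $l^{\pm1}\in\cS_0$. All derivatives of $\lambda(\rho)$ are $O(e^{-|\rho|})$, and $1/\lambda(\rho)=2+e^\rho+e^{-\rho}$. Thus $p\in\cS_{-1}$ and $1/p\in\cS_1$.

The functions
\[
\bar p_t(r)=\Pi_t[\lambda(r-\Psi_t)],\qquad m_t(r)=-\Pi_t[\Lambda(r-\Psi_t)\,g_t]
\]
are bounded together with all their $r$-derivatives. The Cauchy--Schwarz inequality gives
\[
\gamma[e^{-\Psi_T}]^2\le\bar p_t(r)\;\gamma\big[e^{-2\Psi_t}/p_t(r,\cdot)\big],
\]
so $1/\bar p$ has all moments, locally uniformly in $r$. Hence $\kappa\in\cS_0$ and $u\in\cS_{-1}$. Lemma~\ref{lem:R} yields $pk=\sR u\in\cS_{-9/10}$, and therefore $k\in\cS_{1/10}$.

The sum of powers of the coefficients in \eqref{eq:energy} thus grows with exponent at most $4/10$ in this scale, whereas $p\in\cS_{-1}$. This proves \eqref{eq:energy}.

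For each $r$ we have $\gamma[u^j]=\gamma[pg^j]+\partial_rm^j=0$. Integration by parts in $r$ and \eqref{eq:div} give
\[
\mu_t[\sD_j\phi]=\int\gamma\big[-\phi\,\partial_r(p\kappa^j)+\phi\,u^j\big]\dd r=\mu_t[\phi\,g^j].
\]
For $\phi\in\cS_{1/10}$, we apply this to $\eta(N_T/n)\phi$ and let $n\to\infty$. The limit is permitted because $p\kappa$, $u$ and $pk$ belong to $\cS_{-9/10}$.
\end{proof}

\subsection{Existence and uniqueness}

\begin{Lemma}[Weak existence]\label{lem:exist}
On some filtered probability space, \eqref{eq:fpf} with the gain $\bK$ is satisfied on $[0,T]$ by a process with $\Law(z_t\,|\,\cY_T)=\mu_t$ for every $t$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the equation for $\mu_t$.} By \eqref{eq:p},
\[
\gamma[l_t]\,\mu_t[\phi]=\iint l_t(\xi)\,\phi(\rho+\Psi_t(\xi),\xi)\,\lambda(\rho)\,\dd\rho\,\gamma(\dd\xi).
\]
Apply It\^o's formula to the integrand, integrate over a ball in $\BB$, let its radius tend to infinity using \eqref{eq:bounded}, and divide by the case $\phi=1$. This shows that $\mu_t$ satisfies \eqref{eq:KS} whenever $\phi$ and $\partial_r\phi$ are continuous and bounded by a polynomial in $\|\xi\|_T$. By Lemma~\ref{lem:K}, $\mu_t$ then satisfies \eqref{eq:FP} for all smooth cylindrical $\phi$ that vanish for large $|r|$ and have polynomially bounded derivatives.

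The same computation applies to the distribution function $F_t(r)=\Pi_t[\Lambda(r-\Psi_t)]$ of the $r$-marginal. It gives
\begin{equation}\label{eq:F}
\dd F_t(r)=-\gamma[p_t(r,\cdot)\psi_t]\,\dd t-m_t(r)\cdot\big(\dd Y_t-\Pi_t[h_t]\,\dd t\big).
\end{equation}
All $r$-derivatives of these coefficients are bounded.

\emph{Step 2: a local solution.} Put $z^{-1}=1$, $z^0=r$ and $z^k=\ell_k(\xi)$ for $k\ge1$. Let $D\ni T$ be countable and dense in $[0,T]$, and define
\[
\iota(z)=\big(\eta(r/n)\,z^k\big)_{n\ge1,\,k\ge-1},\qquad \mathbf y_t=(Y_{t\wedge s})_{s\in D}.
\]
Let $\nu_t$ be the law of $(\iota(z),\mathbf y_t)$ under $\PP(\dd Y)\mu_t(\dd z)$. These coordinates determine $z$ and $Y_{[0,t]}$, so every random field is, up to a null set, a Borel function of them and of $t$.

Apply \eqref{eq:FP} and the product rule to $\mu_t[\phi\circ\iota]\,\vartheta(\mathbf y_t)$, for smooth compactly supported cylindrical $\phi$ and $\vartheta$, and take expectations. It follows that $\nu_t$ solves the Fokker--Planck equation whose coefficients are obtained by applying It\^o's formula to $(\iota(z_t),\mathbf y_t)$ along \eqref{eq:fpf}. These coefficients are square integrable by \eqref{eq:energy}. Lemma~\ref{lem:super} in the appendix provides a continuous solution $(\mathbf w_t,\mathbf y_t)$ of the corresponding martingale problem, with marginals $\nu_t$. By L\'evy's theorem, $\mathbf y_t=(Y_{t\wedge s})_{s\in D}$ for a Brownian motion $Y$ of the joint filtration.

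Let $\tau_*$ be the first time at which $\mathbf w^{n,-1}_t=0$ for all $n$, with $\tau_*=\infty$ if there is none. Almost surely, $\mathbf w_t$ lies in the range of $\iota$ for all $t\in D$. By continuity, $\mathbf w_t=\iota(z_t)$ before $\tau_*$, for continuous coordinate processes $z_t^k$. Moreover, $|r_t|\to\infty$ as $t\uparrow\tau_*$ if $\tau_*\le T$.

Until $|r_t|$ reaches $n$, we have $z_t^k=\mathbf w_t^{n,k}$, and $\int(|b_t|+|\bK_t|^2)\,\dd t$ is finite by \eqref{eq:energy}. Hence, before $\tau_*$,
\[
M_t=z_t-z_0-\int_0^tb_s\,\dd s-\int_0^t\bK_s\,\dd Y_s
\]
is a continuous $\cK$-valued local martingale, orthogonal to $Y$, with bracket $\int\bK_s\bK_s^*\,\dd s$. Let $\bK^+$ be the pseudo-inverse of $\bK:\R^{N_y}\to\cK$, set to zero from $\tau_*$ on, and let $B'$ be an independent Brownian motion. Define
\[
\dd B_t=-\bK_t^+\dd M_t+(I-\bK_t^+\bK_t)\,\dd B'_t .
\]
Then $(Y,B)$ is a standard Brownian motion, and \eqref{eq:fpf} holds before $\tau_*$.

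\emph{Step 3: no explosion.} Since $\kappa$ does not depend on $\xi$,
\[
\dd r_t=(\psi_t-\kappa_t\cdot h_t+\kappa_t\cdot\partial_r\kappa_t)\,\dd t+\kappa_t\cdot(\dd Y_t-\dd B_t).
\]
Apply the It\^o--Wentzell formula \cite[Section 3.3]{Kunita} to $w_t=F_t(r_t)\in(0,1)$, using \eqref{eq:F}. The terms
\[
\bar p\,\kappa\cdot\partial_r\kappa+|\kappa|^2\partial_r\bar p-\kappa\cdot\partial_rm
\]
cancel, as do the $\dd Y$-terms, because $m=\bar p\kappa$. What remains is
\begin{equation}\label{eq:w}
\dd w_t=\bar p_t\,(\psi_t-\hat\psi_t)\,\dd t-m_t\cdot(g_t\,\dd t+\dd B_t),
\end{equation}
where a hat denotes the conditional expectation given $r$ under $\mu_t$.

Jensen's inequality and $\lambda=\Lambda(1-\Lambda)$ give $\bar p_t\le F_t(1-F_t)$. Under $\mu_t$, the variable $w=F_t(r)$ is uniform on $(0,1)$, and in this variable $m_t=-\int_0^w\hat g_t=\int_w^1\hat g_t$. Hardy's inequality at both endpoints therefore yields
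\[
\mu_t[\rho_t^2]\le16\,\Pi_t[|g_t|^2],\qquad \rho_t:=\frac{|m_t|}{F_t(1-F_t)} .
\]

The function $v(w)=-\log(w(1-w))$ satisfies $|v'|\le1/(w(1-w))$ and $0\le v''\le1/(w(1-w))^2$. By \eqref{eq:w}, the drift of $v(w_t)$ is bounded in modulus by
\[
\psi_t+\hat\psi_t+\rho_t|g_t|+\tfrac12\rho_t^2,
\]
and its quadratic variation rate is bounded by $\rho_t^2$. Both have bounded $\mu_t$-integrals. Since the process has marginals $\nu_t$, both are integrable in time and probability up to $\tau_*\wedge T$. Thus $v(w_t)$ is almost surely bounded on that interval.

Finally, $F_t(r)\le\Lambda(r)$, and $1-F_t(r)\le1-\Lambda(r/2)+2\Pi_t[\Psi_t]/r$ for $r>0$, where $\Pi_t[\Psi_t]$ is bounded. So $r_t$ stays bounded, and $\tau_*=\infty$. The marginals $\nu_t$ give $\Law(z_t\,|\,\cY_t)=\mu_t$. Later increments of $Y$ are independent of the joint past, so we may condition on $\cY_T$ instead.
\end{proof}

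For uniqueness, we use the Hilbert space valued Lusin--Lipschitz inequality of \cite[Section 4]{ABT}. It states that for $1<q<\infty$ and $F\in\DD^{1,q}(\hat\gamma)$ there is a function $\Gamma\ge0$, with $\|\Gamma\|_{L^q}\le c_q\|F\|_{\DD^{1,q}}$, such that
\begin{equation}\label{eq:LL}
|F(z)-F(z')|\le|z-z'|_\cK\,\big(\Gamma(z)+\Gamma(z')\big)
\end{equation}
for all $z,z'$ outside a null set with $z-z'\in\cK$. The ambient space in \cite{ABT} is a Hilbert space, which is no restriction, since $\BB$ embeds continuously into one. For a random field $F\in L^q(\dd t\otimes\PP;\DD^{1,q})$, we can choose $\Gamma$ as a random field. To do so, write $F$ as an absolutely convergent series of fields that are simple in $(t,Y)$, and add the corresponding functions $\Gamma$.

\begin{Lemma}[Pathwise uniqueness]\label{lem:unique}
Let $\tau$ be a $(\cY_t)$-stopping time. Suppose that $z$ and $z'$ satisfy \eqref{eq:fpf} on $[0,\tau]$ with the gain $\bK$ and the same $(z_0,Y,B)$, and that both have conditional law $\mu_t$ on $\{t<\tau\}$. Then $z=z'$ on $[0,\tau]$.
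\end{Lemma}

\begin{proof}
Stop at $\tau$, or earlier if $|r|+\|\xi\|_T$ reaches $n$ for either process. By Lemma~\ref{lem:K}, the field $F=\eta(r/n)\eta(N_T/n)(b,\bK)$ lies in $L^4(\dd t\otimes\PP;\DD^{1,4}(\hat\gamma))$. It agrees with $(b,\bK)$ until the stopping time. Choose $\Gamma\in L^4$ as in \eqref{eq:LL}.

Since $\one_{|r|\le n}\,p$ is square integrable, the Cauchy--Schwarz inequality shows that the stopped process
\[
A_t=4\int_0^t\big(1+\Gamma_s(z_s)+\Gamma_s(z'_s)\big)^2\dd s
\]
has finite expectation. By absolute continuity of $\mu_t$, both processes avoid the exceptional set of \eqref{eq:LL} at almost all times. It\^o's formula in $\cK$ now shows that $e^{-A_t}|z_t-z_t'|_\cK^2$ is a nonnegative local supermartingale starting from zero. It therefore vanishes. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}(b)]
Under \eqref{eq:bounded}, we use the Yamada--Watanabe argument \cite{Kurtz}. Take two copies of the process of Lemma~\ref{lem:exist} that are conditionally independent given $(z_0,Y,B)$. The pair $(Y,B)$ remains a Brownian motion in the joint filtration, and each copy has conditional law $\mu_t$. By Lemma~\ref{lem:unique} the copies agree. Hence the process is a nonanticipating function of $(z_0,Y,B)$, and it can be realised on any given space.

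In general, let $z^{(n)}$ be this process for $\one_{t\le\tau_n}h_t$. Lemma~\ref{lem:unique} shows that $z^{(n)}$ and $z^{(n+1)}$ agree up to $\tau_n$. They define a process on $[0,T]$ with conditional law $\mu_t$, which satisfies Definition~\ref{def:sol} by Lemma~\ref{lem:K}. Any other solution as in (b) has $\wt p_t=p_t$ by part (a), and thus has the gain $\bK$. Lemma~\ref{lem:unique} identifies it with $z^{(n)}$ up to $\tau_n$.
\end{proof}

\section{Combined state, parameter and trajectory estimation}\label{sec:SPE}

We return to \eqref{eq:signal} and \eqref{eq:obs}. Following the decomposition in \cite[Section 4]{NRR}, set
\begin{equation}\label{eq:Z}
E^{\rm o}_t=HGW_t+R^{1/2}V_t,\qquad Z_t=\int_0^tS(t-s)\big(G\,\dd W_s-QH^*\dd E_s^{\rm o}\big).
\end{equation}
Because $C=I$, the process $E^{\rm o}$ is a standard Brownian motion and is uncorrelated with $Z$. The two are jointly Gaussian, hence independent.

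Our static unknown is $\xi=(a,Z)$. We let $\gamma$ be its law on $\BB=\mathbb A\times C([0,T];\XX)$, and put $\|\xi\|_t=|a|+\sup_{s\le t}|Z_s|$. Let $y_t=\int_0^tS(t-s)QH^*\dd Y_s$. Integration by parts expresses $y_t$ as a fixed functional of $Y_{[0,t]}$. It has continuous paths both under the model and under Wiener measure. For $\xi\in\BB$, define $\cX(\xi)$ and $h_t(\xi)$ by
\begin{subequations}\label{eq:inverse}
\begin{align}
\cX_t&=S(t)(x_0+Ja)+\int_0^tS(t-s)\hat f(s,\cX_s,a)\,\dd s+Z_t+y_t,\label{eq:cX}\\
h_t(\xi)&=h(t,\cX_t(\xi),a).\label{eq:hstatic}
\end{align}
\end{subequations}

\begin{Lemma}[Reduction to a static unknown]\label{lem:reduce}
Under Assumption~\ref{ass:model}, equations \eqref{eq:signal} and \eqref{eq:cX} have unique solutions on $[0,T]$, and \eqref{eq:hstatic} satisfies Assumption~\ref{ass:static}. The law of $Y$ is equivalent to Wiener measure. The conditional law of $((X_s)_{s\le t},a)$ given $\cY_t$ is the image of $\Pi_t$ under $\xi\mapsto((\cX_s(\xi))_{s\le t},a)$.
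\end{Lemma}

\begin{proof}
Since $\hat f$ is Lipschitz on bounded sets, \eqref{eq:cX} has a unique local solution. Put $w=Z+y$ and $v=\cX-w$. The bound $\|S(t)\|\le e^{ct}$ gives, through Yosida approximation, the energy inequality
\[
|v_t|^2\le|v_0|^2+2\int_0^t\big(c|v_s|^2+\langle\hat f(s,v_s+w_s,a),v_s\rangle\big)\dd s .
\]
By (iii) and Gronwall's lemma, the solution is global. By (ii), there is a constant $M$ such that $\cX$, and also $F$, $DF$ and $D^2F$ along $\cX$, are bounded on $[0,t]$ by
\[
\varrho_t=M\exp\Big(M\|\xi\|_t+M\sup_{s\le t}|y_s|\Big).
\]
The same argument with $f$ solves \eqref{eq:signal}.

The linearisation of \eqref{eq:cX} is a Volterra equation, and is therefore invertible on $C([0,T];\XX)$. By the implicit function theorem, $\xi\mapsto\cX(\xi)$ is $C^2$. Gronwall's lemma for the first two variational equations gives
\[
\|D\cX_t\|+\|D^2\cX_t\|\le M'\exp\Big(M'\int_0^t\varrho_s\,\dd s\Big),
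\]
and shows that $D^2\cX$ is Lipschitz on bounded sets. The chain rule yields Assumption~\ref{ass:static}, with $c_t=M''\exp(M''\sup_{s\le t}|y_s|)$.

Inserting $\dd E^{\rm o}_t=\dd Y_t-h\,\dd t$ into \eqref{eq:Z} shows that the signal solves \eqref{eq:cX}. Thus $X=\cX(\xi)$ and $\dd Y_t=h_t(\xi)\,\dd t+\dd E^{\rm o}_t$, with $E^{\rm o}$ independent of $\xi$. The integral $\int_0^T|h_t(\xi)|^2\dd t$ is almost surely finite, both under the model and under Wiener measure. Under these two conditions, the law of $Y$ given $\xi$ is equivalent to Wiener measure, with density $l_T(\xi)$ \cite[Theorem 7.7]{LS}. Bayes' formula completes the proof.
\end{proof}

\subsection{Generalised feedback particle filter formulation}

Let $(\wt A_0,\wt W,U)$ be a copy of $(a,W,V)$, and let $r_0$ be logistic. We take these inputs independent of each other and of $Y$. Let $B=HG\wt W+R^{1/2}U$ and $\wt Z$ be the corresponding processes \eqref{eq:Z}, and put $z_0=(r_0,\wt A_0,\wt Z)$.

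Given a solution $z_t=(r_t,\xi_t)$ of \eqref{eq:fpf}, let $\wt A_t$ be the $\mathbb A$-component of $\xi_t$, and define
\[
\wt X_{s|t}=\cX_s(\xi_t)\quad(s\le t),\qquad \wt X_t=\wt X_{t|t}.
\]
Thus $\wt X_{s|t}$ is the position of the particle at time $s$, as revised at time $t$. The associated gains are $K^j_{s|t}=D\cX_s[k_t^j]$ and the $\mathbb A$-component $K_t^{a,j}$ of $k_t^j$. By the chain rule,
\[
\sD_jK^j_{s|t}=D^2\cX_s[k_t^j,k_t^j]+D\cX_s[\sD_jk_t^j].
\]

\begin{Theorem}[Feedback particle filter and smoother with correlated innovation]\label{thm:main}
Let Assumption~\ref{ass:model} hold. For the inputs above, the McKean--Vlasov equation \eqref{eq:fpf}, with observation map \eqref{eq:hstatic} and gain \eqref{eq:formula}, has a unique solution on $[0,T]$. It has the following properties.
\begin{enumerate}
\item[(a)] The variables $r_t$, $\wt A_t$ and $(\wt X_{s|t})_{s\le t}$, and the gains evaluated at $z_t$, are functions of $r_0$, $\wt A_0$ and the paths of $Y,\wt W,U$ up to time $t$.
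\item[(b)] With the innovation
\[
\dd I_t=\dd Y_t-\big(h(t,\wt X_t,\wt A_t)\,\dd t+HG\,\dd\wt W_t+R^{1/2}\dd U_t\big),
\]
the following equations hold, the first in the mild sense:
\begin{subequations}\label{eq:main}
\begin{align}
\dd\wt X_t&=\big(\mathcal A\wt X_t+f(t,\wt X_t,\wt A_t)\big)\dd t+G\,\dd\wt W_t+(QH^*+K_{t|t})\,\dd I_t+\sum_j\sD_jK^j_{t|t}\,\dd t,\label{eq:maina}\\
\dd\wt A_t&=K_t^a\,\dd I_t+\sum_j\sD_jK_t^{a,j}\,\dd t,\label{eq:mainb}\\
\dd_t\wt X_{s|t}&=K_{s|t}\,\dd I_t+\sum_j\sD_jK^j_{s|t}\,\dd t\qquad(t\ge s).\label{eq:mainc}
\end{align}
\end{subequations}
\item[(c)] For every $t\in[0,T]$, almost surely,
\[
\Law\big((\wt X_{s|t})_{s\le t},\wt A_t\,\big|\,\cY_T\big)=\Law\big((X_s)_{s\le t},a\,\big|\,\cY_t\big).
\]
In particular, the conditional law of $\wt X_t$ is the filtering distribution $\pi_t$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, we may replace the law of $Y$ by Wiener measure. This affects neither null sets nor conditional laws given $\cY_T$. Then $z_0$, $Y$ and $B$ are independent, and Theorem~\ref{thm:static} gives existence and uniqueness. Together with Lemma~\ref{lem:reduce}, it also gives (c).

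For (a), let $\sP_t$ be the linear projection on $\BB$ that keeps $a$ and $Z_{[0,t]}$ and replaces $Z_s$ by $S(s-t)Z_t$ for $s>t$. Under $\gamma$, the variables $\sP_t\xi$ and $\xi-\sP_t\xi$ are independent and centred. For $s\le t$, the functions $h_s$, $\psi_s$, $\chi_s$, $p_s$ and $u_s$ depend on $\xi$ only through $\sP_t\xi$. In \eqref{eq:R}, the component $\zeta-\sP_t\zeta$ therefore integrates to zero. It follows that $\bK_s$ and $b_s$ depend on $z$ only through $(r,\sP_t\xi)$, and that
\begin{equation}\label{eq:causal}
k_s^j=\sP_tk_s^j,\qquad \sD_jk_s^j=\sP_t\sD_jk_s^j\qquad(s\le t).
\end{equation}

Let $\zeta'$ be a copy of $\xi_0-\sP_t\xi_0$ that is independent of everything else. The process $z_s'=(r_s,\sP_t\xi_s+\zeta')$ satisfies \eqref{eq:fpf} on $[0,t]$ and has the same increments as $z$. Its conditional law is $\mu_s$, since under $\mu_s$ the variable $\xi-\sP_t\xi$ has its prior law and is independent of $(r,\sP_t\xi)$. By Lemma~\ref{lem:unique} and localisation, $z'$ agrees on $[0,t]$ with the solution started from $z_0'$. So the increments of $z$ up to time $t$ are unchanged when $\xi_0-\sP_t\xi_0$ is resampled. They are therefore functions of $r_0$, $\sP_t\xi_0$, $Y_{[0,t]}$ and $B_{[0,t]}$, which proves (a).

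For (b), equation \eqref{eq:mainb} is a component of \eqref{eq:fpf}. Equation \eqref{eq:mainc} is It\^o's formula on $\xi_0+\cH$ for the $C^2$ map $\cX_s$, which is known at time $s$. To prove \eqref{eq:maina}, fix $t$ and define, for $s\le t$,
\[
\Theta_s(\xi)=S(t)(x_0+Ja)+\int_0^sS(t-s')\hat f(s',\cX_{s'}(\xi),a)\,\dd s'+Z_t .
\]
The difference $\Theta_s-S(t-s)\cX_s=Z_t-S(t-s)(Z_s+y_s)$ is constant along the range of $\sP_s$. By \eqref{eq:causal}, at time $s$ we thus have
\[
\sD_j\Theta_s=S(t-s)K^j_{s|s},\qquad \sD_j\sD_j\Theta_s=S(t-s)\sD_jK^j_{s|s}.
\]

Take a partition $(s_i)$ of $[0,t]$. Apply It\^o's formula to $\Theta_{s_i}(\xi_s)$ on $[s_i,s_{i+1}]$, and add the increments $(\Theta_{s_{i+1}}-\Theta_{s_i})(\xi_{s_{i+1}})$. On bounded sets, $D\Theta_s$ and $D^2\Theta_s$ are Lipschitz in $s$, and $\partial_s\Theta_s(\xi)$ is jointly continuous. Letting the mesh tend to zero gives
\[
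\Theta_t(\xi_t)-\Theta_0(\xi_0)=\int_0^tS(t-s)\Big(\hat f(s,\wt X_s,\wt A_s)\,\dd s+K_{s|s}\,\dd I_s+\sum_j\sD_jK^j_{s|s}\,\dd s\Big).
\]
The left-hand side equals $\wt X_t-S(t)\wt X_0-\wt Z_t-y_t$. The definitions of $\wt Z$ and $y$, together with
\[
\hat f\,\dd s+G\,\dd\wt W_s-QH^*\dd B_s+QH^*\dd Y_s=f\,\dd s+G\,\dd\wt W_s+QH^*\dd I_s,
\]
turn this identity into the mild form of \eqref{eq:maina}.
\end{proof}

\begin{Remark}
If $K_{t|t}$ is a differentiable function of the current state alone, then $\sD_jK^j_{t|t}=DK^j_{t|t}[K^j_{t|t}]$, and \eqref{eq:maina} is \eqref{eq:NRRa}. For fully and exactly observed increments in finite dimensions, with $\mathcal A=0$ and $J=0$, we have $\hat f=0$ and $Z=0$. In that case $\wt X_{s|t}=X_s$, and \eqref{eq:mainb} is an exact filter for the possibly infinite-dimensional parameter.
\end{Remark}

\section{Examples}\label{sec:examples}

The next two examples concern the form of the gain and the standing hypothesis on $C$.

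\subsection{A model without a Lipschitz state-dependent gain}

Let $\alpha:\R\to[0,1]$ be smooth with bounded derivatives, and let it vanish exactly on $[-1,1]$. The model
\begin{equation}\label{eq:ex1}
\dd X_t^{(1)}=\dd W_t,\qquad \dd X_t^{(2)}=\alpha(X_t^{(1)})\,\dd t,\qquad \dd Y_t=\dd X_t^{(2)}+\dd V_t,\qquad X_0=0,
\end{equation}
belongs to the class considered in \cite{NRR}. It satisfies Assumption~\ref{ass:model}, with $h(x)=\alpha(x_1)$.

\begin{Proposition}\label{prop:nogain}
For \eqref{eq:ex1} and each $t>0$, almost surely, equation \eqref{eq:NRRgain} with $\wt\pi_t=\pi_t$ has no locally Lipschitz solution $K:\R^2\to\R^2$ in the sense of distributions.
\end{Proposition}

\begin{proof}
Here $QH^*=0$, so $\pi_t$ is equivalent to the law of $X_t$. It is concentrated on $\{x_2\ge0\}$. The line $\{x_2=0\}$ has positive mass, all of which lies in $|x_1|\le1$. The whole line belongs to the support, because $W$ can stay in $[-1,1]$ until shortly before $t$ and then move close to any given point. Also, $\pi_t[h]>0$.

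Put $g=h-\pi_t[h]$. Suppose that $K=(K_1,K_2)$ is locally Lipschitz and that $\pi_t[K\cdot\nabla\phi]=\pi_t[\phi g]$ for all $\phi\in C_c^1$. Fix $x_1^*$, and choose $\phi$ equal to $(\epsilon^2-x_2-(x_1-x_1^*)^2)_+^2$ on $\{x_2\ge0\}$. On that half-plane, uniformly as $\epsilon\to0$,
\[
K\cdot\nabla\phi=-2\sqrt\phi\,\big(K_2(x_1^*,0)+o(1)\big),\qquad |\phi g|\le\epsilon^2\sqrt\phi .
\]
Since $\pi_t[\sqrt\phi]>0$, it follows that $K_2(x_1^*,0)=0$. Hence $|K_2(x)|\le M|x_2|$ on bounded sets.

Now take $\phi=\eta(x_1)\eta(x_2/\epsilon)$. The function $K\cdot\nabla\phi$ is bounded uniformly in $\epsilon\le1$. It converges pointwise to $K_1\eta'(x_1)\one_{x_2=0}$, which vanishes $\pi_t$-almost everywhere. But $\pi_t[\phi g]$ tends to $-\pi_t[h]\,\pi_t(x_2=0)<0$, a contradiction.
\end{proof}

\subsection{Singular observation error covariance}

\begin{Proposition}
Let $a\sim{\rm N}(0,1)$, $\dd X_t^{(1)}=a^2\dd t$, $\dd X_t^{(2)}=a\,\dd t+\dd W_t$ and $\dd Y_t=\dd X_t$, so that $C={\rm diag}(0,1)$. No process $\wt A$ with continuous paths satisfies $\Law(\wt A_t\,|\,\cY_T)=\Law(a\,|\,\cY_t)$ for all $t\in(0,T]$.
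\end{Proposition}

\begin{proof}
For $t>0$, the data determine $|a|$, and the posterior probability of $\{a>0\}$ is $\Lambda(2|a|Y_t^{(2)})$. A process as in the statement takes values in $\{-|a|,|a|\}$ at all positive rational times. By continuity, it is constant on $(0,T]$. Its conditional law then does not depend on $t$, whereas the posterior does.
\end{proof}

\subsection{Discussion}

The correction term in \eqref{eq:NRRa} differentiates the gain. Proposition~\ref{prop:nogain} shows that this formulation, read with locally Lipschitz coefficients, already fails for a planar model with smooth bounded coefficients. Theorem~\ref{thm:main} covers the same model by letting the gain depend on the history.

The result has limitations. The gain \eqref{eq:formula} is in general not the gradient gain of minimal energy. It involves the conditional density with respect to the Gaussian prior, and integrals over that prior, and we make no claim about the cost of approximating it. The noise is additive, and the parameter does not enter the unbounded operator $\mathcal A$.

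\section{Conclusions}

We have shown that a feedback particle filter with the correlated innovation of \cite{NRR} exists, is pathwise unique and is exact under conditions on the model alone. This holds for infinite-dimensional states and parameters, and for the posterior of the entire trajectory. Natural next steps are finite-ensemble approximations of \eqref{eq:formula}, multiplicative noise, and robustness with respect to the data in the sense of \cite{CNNR}.

\appendix

\section{The superposition principle in countably many coordinates}

By \cite[Theorem 2.5]{Trevisan}, a weakly continuous probability solution $(\nu_t)$ of a Fokker--Planck equation on $\R^N$, with Borel coefficients in $L^1(\nu_t\,\dd t)$, is the family of marginals of a continuous solution of the associated martingale problem. Extensions to $\R^{\mathbb N}$ are known; see \cite{LSZ,Qiao} and the references there. We include a short proof of the version used above.

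\begin{Lemma}\label{lem:super}
Let $(\nu_t)_{t\le T}$ be a Borel family of probability measures on $\R^{\mathbb N}$. Let $\mathcal L_t=\sum_i\beta^i_t\partial_i+\frac12\sum_{i,k}\alpha_t^{ik}\partial_i\partial_k$, where $(\alpha^{ik})$ is symmetric and positive semidefinite and each coefficient lies in $L^2(\nu_t\,\dd t)$. Suppose that
\[
\nu_t[\phi]=\nu_0[\phi]+\int_0^t\nu_s[\mathcal L_s\phi]\,\dd s
\]
for all $t$ and all $C_c^\infty$ functions $\phi$ of finitely many coordinates. Then the martingale problem for $\mathcal L$ has a solution with continuous coordinates and marginals $\nu_t$.
\end{Lemma}

\begin{proof}
Let $\E_N$ denote conditional expectation under $\nu_t$ given the first $N$ coordinates. The projections of $\nu_t$ to $\R^N$ are weakly continuous and solve the equation with coefficients $\E_N\beta$ and $\E_N\alpha$. The finite-dimensional theorem gives a process with these marginals, which we extend by zeros.

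By Jensen's inequality, the drift part and the bracket of each fixed coordinate are bounded in mean square in $H^1(0,T)$, uniformly in $N$. The laws are therefore tight in $C([0,T])^{\mathbb N}$, and every limit point has marginals $\nu_t$.

Given $\phi$ and $\epsilon>0$, choose a bounded continuous function $\vartheta$ of $t$ and finitely many coordinates with $\|\mathcal L\phi-\vartheta\|_{L^1(\nu_t\dd t)}\le\epsilon$. For large $N$, we also have $\|\E_N\mathcal L\phi-\vartheta\|_{L^1(\nu_t\dd t)}\le\epsilon$. In the martingale identity for $\phi$, tested against a bounded continuous function of the past, replace $\E_N\mathcal L\phi$ by $\vartheta$, pass to the limit, and replace $\vartheta$ by $\mathcal L\phi$. The total error is $O(\epsilon)$, so the limit solves the martingale problem.
\end{proof}

\end{document}
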